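\documentclass[12pt,fleqn,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{rem}[thm]{Remark}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\bewend}{\hspace*{2mm}\rule{3mm}{3mm}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\vertk}{\stackrel{\mathcal{D}}{\longrightarrow}}

\begin{document}
\begin{center}
{\LARGE\sc The Henze--Visagie test for normality: limit null distribution and consistency for every value of the tuning parameter\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

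{\small
\noindent{\bf Abstract.} The Henze--Visagie test for $d$-variate normality is based on a differential equation for the moment generating function and depends on a parameter $\gamma>0$. Its limit null distribution is known for $\gamma>2$. We find it for every $\gamma>0$ and every dimension. There are two critical values, $\gamma=2$ and $\gamma=1$, and at each of them the form of the limit depends on $d$. For $2<\gamma<3$ we obtain the leading error term in the known limit theorem, which has the order $n^{1-\gamma/2}(\log n)^{(d+\gamma)/2-1}$. We also prove the conjecture of Henze and Visagie that the statistic diverges almost surely under every non-normal distribution, and we show that the test is consistent against all alternatives if and only if $\gamma>1$.

\smallskip
\noindent{\it Keywords.} Moment generating function; test for multivariate normality; weighted $L^2$-statistic; stable law; rate of convergence; consistency.

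\smallskip
\noindent 2020 AMS classification: 62H15, 62G20, 60F05.\par}

\section{Introduction}

Many tests for multivariate normality contain a tuning parameter, and the user needs to know for which of its values the test can be trusted. This paper studies that question for the test of Henze and Visagie \cite{HV}.

Let $X,X_1,X_2,\ldots$ be independent and identically distributed (i.i.d.) random vectors in $\RR^d$ whose law is not concentrated on an affine hyperplane. The hypothesis $H_0$ is that this law is normal. Write $\overline X_n$ for the sample mean and $S_n=n^{-1}\sum_{j=1}^n(X_j-\overline X_n)(X_j-\overline X_n)^\top$. Almost surely, $S_n$ is invertible for all large $n$. The scaled residuals and their empirical moment generating function (MGF) are
\[
Y_{n,j}=S_n^{-1/2}(X_j-\overline X_n),\qquad M_n(t)=\frac1n\sum_{j=1}^n\e^{t^\top Y_{n,j}}.
\]
Let $|\cdot|$ be the Euclidean norm. The standard normal MGF $m(t)=\e^{|t|^2/2}$ is the only MGF whose gradient satisfies $m'(t)=tm(t)$. Accordingly, the test rejects $H_0$ for large values of the affine invariant statistic
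\begin{equation}\label{stat}
T_{n,\gamma}=n\int_{\RR^d}|M_n'(t)-tM_n(t)|^2\,\e^{-\gamma|t|^2}\,\dd t,
\end{equation}
which is finite for each $\gamma>0$.

Let $\HH$ be the Hilbert space of $\RR^d$-valued functions that are square integrable with respect to $\e^{-\gamma|t|^2}\dd t$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Then $T_{n,\gamma}=\|W_n\|^2$, where $W_n(t)=\sqrt n(M_n'(t)-tM_n(t))$. The main result of \cite{HV}, Theorem 2.1, is that under $H_0$
\begin{equation}\label{HVthm}
W_n\vertk W\ \text{ in }\HH\qquad\text{if }\gamma>2.
\end{equation}
Here $W$ is a centred Gaussian element with the covariance operator of $\zeta_X$, where $X\sim{\rm N}_d(0,\Id_d)$ and
\begin{equation}\label{zeta}
\zeta_x(t)=\e^{t^\top x}(x-t)-m(t)\,(xx^\top t-t+x).
\end{equation}
No rate accompanies (\ref{HVthm}), although the simulations in \cite{HV} indicate slow convergence. Consistency is proved there for alternatives with an everywhere finite MGF, and Remark 3.2 of \cite{HV} conjectures that $T_{n,\gamma}\to\infty$ almost surely under every non-normal law.

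The restriction $\gamma>2$ and the assumption of a finite MGF also appear in the theory of the related statistic $n\int(M_n(t)-m(t))^2\e^{-\gamma|t|^2}\dd t$, see \cite{HK,HJ} and the survey \cite{EH}. More is known for the BHEP tests, which use the characteristic function and hence bounded summands. Cs\"org\H{o} \cite{Cs} proved their consistency against all alternatives, and their limit null distributions are analysed in the recent papers \cite{EEHOR,GPT}. To our knowledge, there is no limit theorem for (\ref{stat}) under $H_0$ with $\gamma\le2$, no rate in (\ref{HVthm}), and no proof of the conjecture. We supply all three.

The closest probabilistic work concerns sums of random exponentials. For a single $t$ of order $\sqrt{\log n}$, the sum $\sum_j\exp(t^\top X_j)$ is the partition function of the random energy model. Its passage from normal to stable fluctuations was established in \cite{BKL}; see \cite{BBM,Ka} for extensions. The statistic (\ref{stat}) integrates over all $t$, so the interaction between extreme observations, and with it the dimension, becomes relevant. We treat the extremes by the classical Poisson approach to stable limits \cite{LWZ}, and the remaining observations at $\gamma=2$ by the central limit theorem of de Jong \cite{dJ}. The use of truncation to isolate a leading error term is familiar from sums of real random variables \cite{Ha}.

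Section \ref{secnull} gives the limit null distribution for $0<\gamma\le2$, and Section \ref{secrate} gives the rate of convergence for $\gamma>2$. Section \ref{seccons} settles the question of consistency. Conclusions follow in Section \ref{secconcl}, and four auxiliary propositions are proved in Section \ref{secapp}. Throughout, $d$ and $\gamma$ are fixed, and $c$ is a positive constant that may change from line to line.

\section{The limit null distribution of $T_{n,\gamma}$ for $\gamma\le2$}\label{secnull}

By affine invariance we may take $X\sim{\rm N}_d(0,\Id_d)$, with density $\varphi$. Put
\[
\psi_x(t)=\e^{t^\top x}(x-t),\qquad W_n=\frac1{\sqrt n}\sum_{j=1}^n\psi_{Y_{n,j}},\qquad W_n^\circ=\frac1{\sqrt n}\sum_{j=1}^n\psi_{X_j},
\]
and $\kappa=1-1/\gamma$. Completing the square gives
\begin{align}
h(x,y)&:=\langle\psi_x,\psi_y\rangle=\Big(\frac\pi\gamma\Big)^{d/2}\exp\Big(\frac{|x|^2+|y|^2}{2\gamma}\Big)q(x,y),\label{h}\\
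q(x,y)&:=\exp\Big(-\frac{|x-y|^2}{4\gamma}\Big)\Big(\frac{\kappa^2|x+y|^2-|x-y|^2}4+\frac d{2\gamma}\Big).\nonumber
\end{align}
This formula exhibits the two critical values. The expectation of $h(X,X)$ is finite only for $\gamma>2$, and the leading term of $q(x,x)=\kappa^2|x|^2+d/(2\gamma)$ vanishes at $\gamma=1$.

Let $\omega_d=2\pi^{d/2}/\Gamma(d/2)$ and $c_d=\omega_d(2\pi)^{-d/2}$. For large $n$, let $r=r_n$ be the largest solution of
\begin{equation}\label{r}
nc_d\,r^{d-2}\e^{-r^2/2}=1,
\end{equation}
so that $r^2\sim2\log n$. The normalizing constants are
\begin{align*}
q_n&=\kappa^2r^2+\frac d{2\gamma},& a_n&=\Big(\frac\pi\gamma\Big)^{d/2}q_n\,(c_dr^{d-2})^{2/\gamma}\,n^{2/\gamma-1},\\
\lambda_d&=\frac{\omega_d}{2^{d+2}},& b_n&=\lambda_d\Big(\frac{r^{d+2}}{d+2}+r^d\Big),\\
\sigma_d^2&=\frac{\omega_d\pi^{d/2}}{2^{d+3}(d+4)},&\beta_n&=\frac{2^{d-1}\Gamma(d/2)}{d\sqrt\pi}\,r^{3-d}.
\end{align*}

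To describe the limits, let $\Theta$ be uniform on the unit sphere, which is $\{-1,1\}$ if $d=1$. Let $(Z_i)$ be the points of a Poisson process on $\RR$ with intensity $\e^{-z}\dd z$, marked by independent copies $\vartheta_i$ of $\Theta$. For a continuous function $g(z,\theta)$ put
\[
I_L(g)=\sum_{Z_i>-L}g(Z_i,\vartheta_i)-\int_{-L}^0\BE g(z,\Theta)\,\e^{-z}\dd z.
\]
If $\int_{-\infty}^0\BE g(z,\Theta)^2\e^{-z}\dd z<\infty$, then $I_L(g)$ converges in probability as $L\to\infty$, and we call the limit $I(g)$. Define $\Lambda=I(\e^z)$ and $J=I(z\e^z)$. For $\gamma<2$ define
\[
R_\gamma=\sum_i\e^{2Z_i/\gamma},\qquad \Lambda_\pm=I\big(\e^{z/\gamma}{\bf 1}\{\theta=\pm1\}\big)\quad(\text{the latter for }d=1).
\]
The variable $\Lambda$ is $1$-stable with L\'evy measure $u^{-2}\dd u$ on $(0,\infty)$. The variable $R_\gamma$ is positive and $(\gamma/2)$-stable, with Laplace transform $\exp(-\Gamma(1-\gamma/2)s^{\gamma/2})$. The variables $\Lambda_+$ and $\Lambda_-$ are independent and $\gamma$-stable. Finally, $N$ is standard normal and independent of $\Lambda$.

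\begin{thm}\label{main}
Under $H_0$ the following holds as $n\to\infty$.

\noindent{\rm a)} If $\gamma=2$, then
\[
\frac{T_{n,2}-b_n}{r^{\max(d/2+2,\,d)}}\vertk
\begin{cases}\sigma_dN,&d\le3,\\ \sigma_4N+\lambda_4\Lambda,&d=4,\\ \lambda_d\Lambda,&d\ge5.\end{cases}
\]
{\rm b)} If $0<\gamma<2$ and $\gamma\ne1$, then
\[
\frac{T_{n,\gamma}}{a_n}\vertk
\begin{cases}\big(\Lambda_+-\frac1{2\kappa}\big)^2+\big(\Lambda_--\frac1{2\kappa}\big)^2,&d=1,\\ R_\gamma,&d\ge2.\end{cases}
\]
{\rm c)} If $\gamma=1$, then
\[
\frac{T_{n,1}}{a_n}-\beta_n\vertk
\begin{cases}\Lambda_+^2+\Lambda_-^2-J,&d=1,\\ R_1,&d\ge2.\end{cases}
\]
\end{thm}

All these limits are non-degenerate. For c) with $d=1$, condition on there being exactly one $Z_i>1$, on its mark and on all other points; the limit is then a non-constant analytic function of that $Z_i$. The centring $\beta_n$ in c) diverges for $d\le2$, equals $2/3$ for $d=3$, and tends to zero for $d\ge4$.

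The next statement follows from Theorem \ref{main} and (\ref{HVthm}). For $\gamma=1$, note that $a_n/n$ is a constant multiple of $r^{2d-4}$, and equals $1/(\sqrt\pi r^2)$ if $d=1$.

\begin{cor}\label{cor}
Under $H_0$ we have $T_{n,\gamma}\to\infty$ in probability for each $\gamma\le2$, so the condition $\gamma>2$ in {\rm(\ref{HVthm})} is necessary. Moreover, in probability,
\[
\frac{T_{n,\gamma}}n\to
\begin{cases}0,&\gamma>1,\\ \pi^{-1/2},&\gamma=1,\ d=1,\\ \infty,&\text{otherwise}.\end{cases}
\]
\end{cor}

\noindent{\sc Proof} of Theorem \ref{main}. We use the coordinates
\begin{equation}\label{coord}
z(x)=r(|x|-r),\qquad \theta(x)=\frac x{|x|},\qquad \xi(x)=\e^{(|x|^2-r^2)/2}=\e^{z+z^2/(2r^2)},
\end{equation}
and write $z_j=z(X_j)$. For fixed $L$, Proposition \ref{poisson} allows us to couple the points $(z_j,\theta(X_j))$ having $z_j>-L$ with the points $(Z_i,\vartheta_i)$ having $Z_i>-L$, so that the two sets coincide with probability tending to one. Suppose that $g_n$, as a function of $(z,\theta)$, converges to $g$ pointwise, and is bounded on bounded $z$-intervals uniformly in large $n$. Under the coupling we then have
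\begin{equation}\label{lin}
\sum_{z_j>-L}g_n(X_j)-n\BE[g_n(X);-L<z(X)\le0]\to I_L(g)\quad\text{in probability}.
\end{equation}
In each case we first let $n\to\infty$ and then $L\to\infty$, using Theorem 3.2 of \cite{Bi}.

\medskip
\noindent{\it Proof of} a). Here $\BE\|\psi_X\|<\infty$ and $\BE\psi_X=0$. For $\rho>0$ put
\begin{align*}
&\nu_\rho=\BE\big[\psi_X\,\big|\,|X|\le\rho\big],\qquad \psi^\rho_x=(\psi_x-\nu_\rho){\bf 1}\{|x|\le\rho\},\\
&h_\rho(x,y)=\langle\psi_x^\rho,\psi_y^\rho\rangle,\qquad U_n(\rho)=\frac1n\sum_{j\ne k}h_\rho(X_j,X_k).
\end{align*}
Let $\widehat W_n=n^{-1/2}\sum_j\psi^{r+1}_{X_j}$. With probability tending to one, all $|X_j|$ are at most $r+1$. Since $\BE\psi_X=0$, we have
\[
\|\nu_{r+1}\|\le2\BE[\|\psi_X\|;|X|>r+1]\le cr^c\e^{-(r+1)^2/4}=o(n^{-1/2}).
\]
These facts and Proposition \ref{est} a) give
\begin{equation}\label{red}
\|W_n-\widehat W_n\|=O_\PP(1),\qquad \|\widehat W_n\|^2=D_n+U_n(r+1)+o_\PP(1),
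\end{equation}
where $D_n=n^{-1}\sum_jh(X_j,X_j)$.

By (\ref{h}), $h(x,x)\varphi(x)=2^{-d-2}(|x|^2+d)$, so that $b_n=\BE[h(X,X);|X|\le r]$. Put $g_n(x)=\xi(x)(|x|^2+d)/r^2$. From (\ref{r}) we obtain
\[
\frac{D_n-b_n}{\lambda_dr^d}=\sum_{j=1}^ng_n(X_j)-n\BE[g_n(X);z(X)\le0].
\]
This differs from the left-hand side of (\ref{lin}) by a centred sum with variance at most $cn\BE[\xi(X)^2;z(X)\le-L]$. By Proposition \ref{poisson}, this bound tends to zero as $L\to\infty$, uniformly in $n$. Also, $g_n\to\e^z$.

For large $n$, the left-hand side of (\ref{lin}) is measurable with respect to
\[
\mathcal F_n=\sigma\big(X_j{\bf 1}\{|X_j|>r-1\}:j\le n\big).
\]
Proposition \ref{ustat} shows that $U_n(r+1)$ may be replaced by $U_n(r-1)$, and that the latter is asymptotically normal given $\mathcal F_n$. Hence
\[
\Big(\frac{U_n(r+1)}{r^{d/2+2}},\ \frac{D_n-b_n}{r^d}\Big)\vertk(\sigma_dN,\lambda_d\Lambda)
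\]
with independent components. In particular, $\|\widehat W_n\|^2=O_\PP(r^{d+2})$, and (\ref{red}) yields $T_{n,2}-\|\widehat W_n\|^2=O_\PP(r^{d/2+1})$. Part a) follows on comparing $d/2+2$ with $d$.

\medskip
\noindent{\it Proof of} b) {\it and} c). Put
\[
\chi_x=\frac{\psi_x}{\sqrt{na_n}},\qquad \mu_n=n\BE[\chi_X;|X|\le r],\qquad V_n=\sum_{j=1}^n\chi_{X_j}-\mu_n.
\]
Then
\begin{equation}\label{three}
\|W_n^\circ\|^2/a_n=\|V_n\|^2+2\langle V_n,\mu_n\rangle+\|\mu_n\|^2.
\end{equation}
We shall see that the right-hand side is $O_\PP(r^2)$. Since $a_n=n^{2/\gamma-1+o(1)}$, Proposition \ref{est} a) gives $\|W_n-W_n^\circ\|/\sqrt{a_n}=O_\PP(n^{-\eta})$ for some $\eta>0$. Thus (\ref{three}) differs from $T_{n,\gamma}/a_n$ by $o_\PP(1)$, and it suffices to study its three terms.

\smallskip
{\it The first term.} Let
\[
V_{n,L}=\sum_{z_j>-L}\chi_{X_j}-n\BE[\chi_X;-L<z(X)\le0].
\]
By (\ref{h}) and (\ref{r}), $\langle\chi_x,\chi_y\rangle=(\xi(x)\xi(y))^{1/\gamma}q(x,y)/q_n$. In particular, $\|\chi_x\|^2\le\xi(x)^{2/\gamma}$ if $|x|\le r$. As $2/\gamma>1$, Proposition \ref{poisson} gives
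\begin{equation}\label{small}
\lim_{L\to\infty}\limsup_{n\to\infty}\BE\|V_n-V_{n,L}\|^2=0.
\end{equation}
For $x=(r+z/r)\theta$ and $y=(r+z'/r)\theta'$ with fixed $z,z',\theta,\theta'$, we have
\[
\langle\chi_x,\chi_y\rangle\to\e^{(z+z')/\gamma}{\bf 1}\{\theta=\theta'\},
\]
whether or not $\kappa=0$. The convergence is bounded for bounded $z,z'$. Now $\|V_{n,L}\|^2$ is the double integral of this kernel with respect to the point measure on $\{z>-L\}$ minus its intensity on $\{-L<z\le0\}$. We apply dominated convergence under the coupling. If $d\ge2$, the law of $\Theta$ has no atoms, and the limit is $\sum_{Z_i>-L}\e^{2Z_i/\gamma}$. If $d=1$, the limit is $\sum_\pm I_L(\e^{z/\gamma}{\bf 1}\{\theta=\pm1\})^2$. By (\ref{small}),
\begin{equation}\label{first}
\|V_n\|^2\vertk R_\gamma\quad(d\ge2),\qquad \|V_n\|^2\vertk\Lambda_+^2+\Lambda_-^2\quad(d=1).
\end{equation}
The limits of $\langle V_n,\mu_n\rangle$ below come from the same coupling, so they hold jointly with (\ref{first}).

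\smallskip
{\it Formulas for the other two terms.} We have $\psi_x(t)\varphi(x)=-\nabla_x(\e^{t^\top x}\varphi(x))$, and by (\ref{r}) the density of $|X|$ at $r$ is $r/n$. The divergence theorem therefore gives
\[
\mu_n(t)=-\frac r{\sqrt{na_n}}\,\BE\big[\Theta\,\e^{rt^\top\Theta}\big].
\]
Write $\Theta_1$ for the first coordinate of $\Theta$, and put $Q=|x-r\Theta|^2$. Gaussian integration in $t$ yields
\begin{align}
\|\mu_n\|^2&=\frac{r^2}{q_n}\,\BE\big[\Theta_1\e^{-r^2(1-\Theta_1)/(2\gamma)}\big],\label{mu}\\
\ell_n(x)&:=\langle\chi_x,\mu_n\rangle=-\frac r{q_n}\,\xi(x)^{1/\gamma}\,\BE\Big[\e^{-Q/(4\gamma)}\,\Theta^\top\Big(x-\frac{x+r\Theta}{2\gamma}\Big)\Big].\label{ell}
\end{align}
The variable $\langle V_{n,L},\mu_n\rangle$ is the left-hand side of (\ref{lin}) with $g_n=\ell_n$.

\smallskip
{\it The case $\gamma\ne1$.} Here $q_n\sim\kappa^2r^2$. If $d\ge2$, then (\ref{mu}) gives $\|\mu_n\|\to0$, and b) follows from (\ref{first}). If $d=1$, then $\|\mu_n\|^2\to1/(2\kappa^2)$, and $\ell_n\to-\e^{z/\gamma}/(2\kappa)$ locally uniformly in $z$. By (\ref{lin}) and (\ref{small}), the limit of (\ref{three}) is
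\[
\Lambda_+^2+\Lambda_-^2-\frac{\Lambda_++\Lambda_-}\kappa+\frac1{2\kappa^2},
\]
which proves b).

\smallskip
{\it The case $\gamma=1$.} Now $q_n=d/2$, and $\mu_n$ need not be bounded. The identity $2r\Theta^\top(x-r\Theta)=|x|^2-r^2-Q$ turns (\ref{ell}) into
\[
\ell_n(x)=-\frac{\xi(x)}{2d}\,\BE\big[(2\log\xi(x)-Q)\,\e^{-Q/4}\big].
\]
Hence $|\ell_n|\le c\,\xi(1+|\log\xi|)$, and $|\log\xi|\le|z|$ when $z\le0$. Proposition \ref{poisson} gives
\[
\lim_{L\to\infty}\limsup_{n\to\infty}\BE\langle V_n-V_{n,L},\mu_n\rangle^2=0.
\]
Fix $(z,\theta)$. Then $Q\to0$ on $\{\Theta=\theta\}$ and $Q\to\infty$ otherwise. Thus $\ell_n\to0$ if $d\ge2$, and $\ell_n\to-z\e^z/2$ if $d=1$. By (\ref{lin}), the limit of $2\langle V_n,\mu_n\rangle$ is $0$ if $d\ge2$ and $-J$ if $d=1$.

It remains to evaluate (\ref{mu}). For $d=1$ it equals $r^2(1-\e^{-r^2})$. For $d\ge2$, the density of $1-\Theta_1$ is
\[
\frac{\Gamma(d/2)}{\sqrt\pi\,\Gamma((d-1)/2)}\,(u(2-u))^{(d-3)/2},\qquad 0<u<2,
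\]
and Watson's lemma gives $\|\mu_n\|^2=\beta_n(1+O(r^{-2}))$. In every dimension, therefore, $\|\mu_n\|^2=\beta_n+o(1)$. This proves c). \bewend

\section{The rate of convergence for $\gamma>2$}\label{secrate}

Let $\gamma>2$, and let $F$ be the distribution function of $\|W\|^2$. We shall see that $F$ is smooth on $\RR$. Put
\[
\delta_n=c_d\,\kappa^\gamma\Big(\frac\pi\gamma\Big)^{d\gamma/4}n^{1-\gamma/2}\,(\gamma\log n)^{(d+\gamma)/2-1},\qquad \Pi(\dd u)=\frac\gamma2\,u^{-\gamma/2-1}\dd u.
\]

\begin{thm}\label{rate}
Suppose that $H_0$ holds.

\noindent{\rm a)} If $2<\gamma<3$, then
\[
\sup_{x\in\RR}\big|\PP(T_{n,\gamma}\le x)-F(x)-\delta_nH(x)\big|=o(\delta_n),
\]
where
\[
H(x)=\int_0^\infty\big(F(x-u)-F(x)+uF'(x)\big)\,\Pi(\dd u).
\]
We have $0<\sup|H|<\infty$, so the Kolmogorov distance between the laws of $T_{n,\gamma}$ and $\|W\|^2$ is asymptotically equal to $\delta_n\sup|H|$.

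\noindent{\rm b)} If $\gamma\ge3$, this distance is $O(n^{-1/2+\eta})$ for each $\eta>0$.
\end{thm}

For $\gamma=2.5$, one of the values tabulated in \cite{HV}, the exact order is $n^{-1/4}(\log n)^{d/2+1/4}$. This agrees with the slow, dimension-dependent convergence reported there.

\medskip
\noindent{\sc Proof.} We use the following bound of Zalesskii, Sazonov and Ulyanov \cite{ZSU}. Let $\eta_1,\eta_2,\ldots$ be centred i.i.d.\ elements of a separable Hilbert space, and let $G$ be centred Gaussian with the same covariance operator. If this operator has at least six positive eigenvalues, then for every $v$
\begin{equation}\label{BE}
\sup_x\Big|\PP\Big(\Big\|\frac1{\sqrt n}\sum_{j=1}^n\eta_j+v\Big\|^2\le x\Big)-\PP(\|G+v\|^2\le x)\Big|\le c\,(1+\|v\|^3)\frac{\BE\|\eta_1\|^3}{\sqrt n}.
\end{equation}
Here $c$ depends only on the trace and the six largest eigenvalues, and it does so continuously.

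Take $X\sim{\rm N}_d(0,\Id_d)$. Put $\widetilde W_n=n^{-1/2}\sum_j\zeta_{X_j}$, and let $\CC$ be the covariance operator of $\zeta_X$. We first prove the assertions for $\|\widetilde W_n\|^2$.

Since $\|\zeta_x-\psi_x\|\le c(1+|x|^2)$, we have $\|\zeta_x\|^2\sim h(x,x)$ as $|x|\to\infty$. Together with $\PP(|X|>\rho)\sim c_d\rho^{d-2}\e^{-\rho^2/2}$, this shows that the tail of $\|\zeta_X\|^2$ is regularly varying, and that
\begin{equation}\label{tail}
n\PP(\|\zeta_X\|^2>un)\sim\delta_nu^{-\gamma/2},\qquad u>0.
\end{equation}
On bounded sets of $t$, $|\zeta_x(t)|$ grows at most exponentially in $|x|$. Hence
\begin{equation}\label{weak}
\zeta_x/\|\zeta_x\|\to0\quad\text{weakly in $\HH$ as }|x|\to\infty.
\end{equation}
In particular, $\CC$ has infinite rank, and Proposition \ref{gauss} gives the smoothness of $F$.

Fix $\varepsilon\in(0,1]$, and call $x$ {\em large} if $\|\zeta_x\|^2>\varepsilon n$. By (\ref{tail}) and Karamata's theorem,
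\begin{equation}\label{kar}
n^{1-k/2}\,\BE[\|\zeta_X\|^k;X\text{ large}]\sim\delta_n\int_\varepsilon^\infty u^{k/2}\,\Pi(\dd u),\qquad k=0,1,2.
\end{equation}
The sample therefore contains exactly one large observation with probability $(\varepsilon^{-\gamma/2}+o(1))\delta_n$, and more than one with probability $O(\delta_n^2)$.

\smallskip
{\it No large observation.} Given this event, the $\zeta_{X_j}$ are i.i.d. Denote their mean by $v_n/\sqrt n$ and their covariance operator by $\CC_n$. From $\BE\zeta_X=0$ and (\ref{kar}) we get $\|v_n\|=O(\delta_n)$ and, in trace norm,
\[
\CC-\CC_n=\BE[\zeta_X\otimes\zeta_X;X\text{ large}]+o(\delta_n).
\]
By (\ref{kar}) and (\ref{weak}), the hypotheses of Proposition \ref{gauss} hold with $\tau=\int_\varepsilon^\infty u\,\Pi(\dd u)$. That proposition and (\ref{BE}) show that the conditional distribution function of $\|\widetilde W_n\|^2$ is uniformly within
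\begin{equation}\label{err}
cn^{-1/2}\,\BE[\|\zeta_X\|^3;X\text{ not large}]+o(\delta_n)
\end{equation}
of $F+\delta_n\tau F'$. Since $\CC_n\to\CC$ in trace norm, $c$ does not depend on $\varepsilon$ for large $n$.

If $\gamma\ge3$, take $\varepsilon=1$. Then both (\ref{err}) and $\delta_n$ are $O(n^{-1/2+\eta})$, which proves b) for $\|\widetilde W_n\|^2$. If $\gamma<3$, Karamata's theorem bounds (\ref{err}) by $(c\varepsilon^{(3-\gamma)/2}+o(1))\delta_n$.

\smallskip
{\it One large observation.} Given this event, $\widetilde W_n$ is distributed as $W_n'+\zeta^*/\sqrt n$. The two summands are independent, and $\zeta^*$ is the contribution of the large observation. The law of $W_n'$ is within $O(\delta_n)$ in total variation of the law of $n^{-1/2}\sum_{j<n}\zeta_{X_j}$, so $W_n'\vertk W$. By (\ref{tail}), the law of $\|\zeta^*\|^2/n$ converges to the restriction of $\varepsilon^{\gamma/2}\Pi$ to $(\varepsilon,\infty)$. By (\ref{weak}) and the tightness of $(W_n')$, we have $\langle W_n',\zeta^*/\sqrt n\rangle=o_\PP(1)$. The conditional distribution function of $\|\widetilde W_n\|^2$ thus converges to the continuous function $\varepsilon^{\gamma/2}\int_\varepsilon^\infty F(x-u)\Pi(\dd u)$, and hence it converges uniformly.

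\smallskip
For $\gamma<3$, the two cases together give
\[
\limsup_{n\to\infty}\sup_x\Big|\frac{\PP(\|\widetilde W_n\|^2\le x)-F(x)}{\delta_n}-H_\varepsilon(x)\Big|\le c\varepsilon^{(3-\gamma)/2},
\]
where $H_\varepsilon$ is the integral defining $H$, taken over $(\varepsilon,\infty)$. Since $F''$ is bounded, $H_\varepsilon\to H$ uniformly as $\varepsilon\to0$. This proves the expansion for $\|\widetilde W_n\|^2$.

Let $\phi$ be the characteristic function of $\|W\|^2$. Fourier inversion gives
\[
H(x)=\frac1{2\pi}\int_\RR\e^{-\ii sx}\,\frac{\phi(s)}{-\ii s}\int_0^\infty(\e^{\ii su}-1-\ii su)\,\Pi(\dd u)\,\dd s.
\]
The inner integral has modulus $c|s|^{\gamma/2}$ with $c>0$. So $H$ is the Fourier transform of a non-zero integrable function. It is therefore continuous, vanishes at infinity, and is not identically zero.

Finally, Proposition \ref{est} b) gives $|\sqrt{T_{n,\gamma}}-\|\widetilde W_n\||\le n^{-1/2+\eta}$ outside an event of probability $o(\delta_n)$. Write $y_+=\max(y,0)$. The function $y\mapsto F(y_+^2)$ is Lipschitz by Proposition \ref{gauss}, and in case a) the function $y\mapsto H(y_+^2)$ is uniformly continuous. In case a) we choose $\eta$ so small that $n^{-1/2+\eta}=o(\delta_n)$. Both assertions then carry over to $T_{n,\gamma}$. \bewend

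\section{Consistency}\label{seccons}

The first result proves the conjecture of \cite{HV}. It is the analogue of the theorem of \cite{Cs} for the BHEP tests, and it needs no moment assumption.

\begin{thm}\label{conj}
If $X$ is not normal, then for every $\gamma>0$
\[
\liminf_{n\to\infty}\frac{T_{n,\gamma}}n>0\qquad\PP\text{-almost surely}.
\]
\end{thm}

\noindent{\sc Proof.} Almost surely, the empirical distribution $P_n$ of $X_1,\ldots,X_n$ converges weakly to the law of $X$. Fix such an outcome, and suppose that $T_{n,\gamma}/n\to0$ along a subsequence. All limits below are taken along this subsequence or further subsequences.

Put $g_n=M_n/m$, and let $B$ be the open unit ball. Since $g_n'(t)=(M_n'(t)-tM_n(t))/m(t)$, we have $g_n'\to0$ in $L^2(B)$. Let $\bar g_n$ be the average of $g_n$ over $B$. The Poincar\'e inequality gives $g_n-\bar g_n\to0$ in $L^2(B)$. The residuals have mean zero, so $M_n\ge1$ by Jensen's inequality, and $\bar g_n\ge\e^{-1/2}$. Consequently $M_n/\bar g_n\to m$ in $L^2(B)$, and almost everywhere along a subsequence.

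Finite convex functions that converge on a dense subset of an open ball converge locally uniformly on it \cite[Theorem 10.8]{Ro}. Hence $M_n/\bar g_n\to m$ everywhere on $B$. Evaluation at $t=0$ gives $\bar g_n\to1$, so $M_n\to m$ on $B$. By the continuity theorem for MGFs and the Cram\'er--Wold device, the empirical distribution $Q_n$ of the residuals converges weakly to ${\rm N}_d(0,\Id_d)$.

Now $P_n$ is the image of $Q_n$ under $y\mapsto S_n^{1/2}y+\overline X_n$. Let $N_d$ be a standard normal vector. Suppose that the pairs $(S_n^{1/2},\overline X_n)$ were unbounded. Dividing them by their norms, we would obtain a limit $(A,v)\ne0$ along a subsequence on which these norms diverge. The tightness of $(P_n)$ would then force $AN_d+v=0$ almost surely, which is impossible. So the pairs converge along a subsequence to some $(A,v)$, and $X$ has the law of $AN_d+v$. Thus $X$ is normal, a contradiction. \bewend

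\begin{rem}
{\rm The same proof, with $\bar g_n=1$ and without the Poincar\'e inequality, applies to $n\int(M_n(t)-m(t))^2\e^{-\gamma|t|^2}\dd t$. It confirms the conjecture on that test stated in Section 2.2 of \cite{EH}.}
\end{rem}

For $\gamma\le2$ the critical values diverge, so Theorem \ref{conj} alone does not imply consistency. Fix $\alpha\in(0,1)$, and let $t_n$ be the $(1-\alpha)$-quantile of $T_{n,\gamma}$ under $H_0$.

\begin{thm}\label{iff}
If $\gamma>1$, then $\PP(T_{n,\gamma}>t_n)\to1$ for every non-normal $X$. If $\gamma\le1$, there is a bounded, absolutely continuous $X$ for which $\PP(T_{n,\gamma}>t_n)\to0$. Except when $\gamma=d=1$, every bounded $X$ has this property.
\end{thm}

\noindent{\sc Proof.} The sequence $t_n/n$ has the limits given in Corollary \ref{cor}. For $\gamma>1$ the assertion thus follows from Theorem \ref{conj}.

Let $X$ be bounded and, without loss of generality, standardized, with MGF $M$. Almost surely, the measures $Q_n$ are supported by a fixed ball and converge weakly to the law of $X$. Hence, almost surely,
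\[
\frac{T_{n,\gamma}}n=\iint h\,\dd Q_n\dd Q_n\to\Delta:=\int_{\RR^d}|M'(t)-tM(t)|^2\e^{-\gamma|t|^2}\dd t<\infty.
\]
This settles the cases in which $t_n/n\to\infty$.

For $\gamma=d=1$ we need a bounded, absolutely continuous $X$ with $\Delta<\pi^{-1/2}$. In this case $\Delta=\int g'(t)^2\dd t$, where $g=M/m$. Let $X$ be the standardized sum of $k$ independent uniform variables. Then $g(t)=\exp(-kV(t/\sqrt k))$, where
\[
V(t)=\frac{t^2}2-\log\frac{\sinh(\sqrt3t)}{\sqrt3t}=\sum_{j\ge1}\Big(\frac{3t^2}{\pi^2j^2}-\log\Big(1+\frac{3t^2}{\pi^2j^2}\Big)\Big).
\]
The function $V$ is even and strictly increasing to infinity on $[0,\infty)$, so $\int|g'|=2$. Near zero, $V(t)\sim t^4/20$ and $V'(t)\sim t^3/5$. At infinity, $V(t)\sim t^2/2$ and $V'(t)\sim t$. Thus $|V'|\le cV^{3/4}$, and
\[
\Delta\le2\sup|g'|\le c\sqrt k\,\sup_{u\ge0}u^{3/4}\e^{-ku}\le ck^{-1/4}.
\]
Any sufficiently large $k$ will do. \bewend

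\section{Conclusion}\label{secconcl}

The limit null distribution of $T_{n,\gamma}$ is now known for all $\gamma>0$ and $d\ge1$. The value $\gamma=2$ marks the end of the Hilbert space central limit theorem, and the value $\gamma=1$ marks the end of consistency. Between them the test still detects every alternative, although its null distribution is governed by the extreme observations. For $2<\gamma<3$, a single extreme observation determines the leading error of the limit approximation. We do not claim that the bound in Theorem \ref{rate} b) is sharp, and the exact rate for $\gamma\ge3$ remains open.

\section{Appendix: Technical proofs}\label{secapp}

In this section $X\sim{\rm N}_d(0,\Id_d)$.

\begin{prop}\label{est}
Let $0<\eta<1$.

\noindent{\rm a)} $\|W_n-W_n^\circ\|$ is $O_\PP(1)$ if $\gamma>1$, and $O_\PP(n^{1/\gamma-1+\eta})$ if $\gamma\le1$.

\noindent{\rm b)} If $\gamma>2$, then $\PP(\|W_n-\widetilde W_n\|>n^{-1/2+\eta})=o(n^{1-\gamma/2})$.
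\end{prop}

\noindent{\sc Proof.} The map $x\mapsto\psi_x\in\HH$ is smooth. Its partial derivatives of order $k\le2$ are bounded at $t$ by $c(1+|x|+|t|)^{k+1}\e^{t^\top x}$, and hence in $\HH$ by $c(1+|x|)^{k+1}\e^{|x|^2/(2\gamma)}$. Put $b(x)=(1+|x|)^5\e^{|x|^2/(2\gamma)}$, and note that $\BE b(X)^p<\infty$ for $0<p<\gamma$.

Write $Y_{n,j}=X_j+A_nX_j+u_n$, where $A_n=S_n^{-1/2}-\Id_d$ and $u_n=-S_n^{-1/2}\overline X_n$. Then $\tau_n:=|A_n|+|u_n|=O_\PP(n^{-1/2})$. Let $E_n$ be the event on which
\[
\max_{j\le n}|X_j|\le\log n,\qquad |\overline X_n|+\Big|\frac1n\sum_{j=1}^nX_jX_j^\top-\Id_d\Big|\le\frac{\log n}{\sqrt n}.
\]
By Bernstein's inequality, the probability of its complement decays faster than any power of $n$. On $E_n$ we have $\tau_n\le cn^{-1/2}\log n$. For large $n$, each $y$ on the segment from $X_j$ to $Y_{n,j}$ then satisfies $|y|^2\le|X_j|^2+1$.

a) On $E_n$, the mean value theorem gives $\|W_n-W_n^\circ\|\le c\sqrt n\,\tau_n\cdot n^{-1}\sum_jb(X_j)$. For $\gamma>1$ the last average is $O_\PP(1)$. For $\gamma\le1$ use $(\sum_jb(X_j))^p\le\sum_jb(X_j)^p=O_\PP(n)$, with $p<\gamma$ close to $\gamma$.

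b) For a symmetric matrix $A$ and $u\in\RR^d$, let $\mathcal D_x(A,u)$ be the derivative of $\psi$ at $x$ in the direction $Ax+u$. Then $\mathcal D_x$ is a linear map from a finite-dimensional space into $\HH$, with Hilbert--Schmidt norm at most $cb(x)$. Gaussian integration gives $\BE \mathcal D_X(A,u)(t)=m(t)(2At+u)$. On $E_n$,
\[
2A_n=\Id_d-\frac1n\sum_{j=1}^nX_jX_j^\top+O\Big(\frac{\log^2n}n\Big),\qquad u_n=-\overline X_n+O\Big(\frac{\log^2n}n\Big).
\]
Taylor's formula and (\ref{zeta}) now show that, on $E_n$,
\[
\|W_n-\widetilde W_n\|\le\frac{c\log^2n}{\sqrt n}\Big(1+\frac1n\sum_{j=1}^nb(X_j)+\Big\|\frac1{\sqrt n}\sum_{j=1}^n(\mathcal D_{X_j}-\BE \mathcal D_X)\Big\|\Big).
\]
It therefore suffices to prove, for any Hilbert space valued map $G$ with $\|G\|\le cb$, that
\begin{equation}\label{dev}
\PP\Big(\Big\|\frac1{\sqrt n}\sum_{j=1}^n(G(X_j)-\BE G(X))\Big\|>n^{\eta/2}\Big)=o(n^{1-\gamma/2}).
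\end{equation}
Replace $G$ by $G{\bf 1}\{b\le n^{1/2+\eta/4}\}$. By Markov's inequality with $p$ close to $\gamma$, this changes one of the $G(X_j)$ with probability $o(n^{1-\gamma/2})$. It changes $\sqrt n\,\BE G(X)$ by at most $c\BE b(X)^2$. Rosenthal's inequality in Hilbert space \cite{Pi} states that
\[
\BE\Big\|\sum_j\eta_j\Big\|^k\le c_k\Big(\Big(\sum_j\BE\|\eta_j\|^2\Big)^{k/2}+\sum_j\BE\|\eta_j\|^k\Big),\qquad k\ge2,
\]
for independent centred $\eta_j$. So the $k$th moment of the truncated, centred and normalized sum is $O(n^{k\eta/4})$. Markov's inequality with large $k$ proves (\ref{dev}). \bewend

\begin{prop}\label{poisson}
For each $L>0$, the point process of those $(z_j,\theta(X_j))$ with $z_j>-L$ converges in total variation to the process of those $(Z_i,\vartheta_i)$ with $Z_i>-L$. Its intensity converges uniformly on $-L<z\le0$. For each $p>1$,
\[
\lim_{L\to\infty}\sup_n\,n\BE\big[(1+|z(X)|)^2\xi(X)^p;z(X)\le-L\big]=0.
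\]
\end{prop}

\noindent{\sc Proof.} The direction $\theta(X)$ is uniform and independent of $z(X)$. By (\ref{r}) and (\ref{coord}), $n$ times the density of $z(X)$ equals
\[
(1+z/r^2)^{d-1}\,\xi^{-1},\qquad z>-r^2.
\]
This converges to $\e^{-z}$ locally uniformly and is bounded by $(1+|z|)^{d-1}\e^{-z}$, so it converges in $L^1(-L,\infty)$. The binomial number of points thus converges in total variation to a Poisson variable. Given their number, the points are i.i.d.\ with a density that converges in $L^1$. This proves the first two assertions.

For $-r^2<z\le0$ we have $\xi\le\e^{z/2}$ and $(1+z/r^2)^{d-1}\le1$. The last expression in the statement is therefore at most $\int_{-\infty}^{-L}(1+|z|)^2\e^{(p-1)z/2}\dd z$. \bewend

\begin{prop}\label{ustat}
Let $\gamma=2$. Then $U_n(r+1)-U_n(r-1)=o_\PP(r^{d/2+2})$, and for each $s\in\RR$
\[
\BE\big[\exp\big(\ii s\,U_n(r-1)/r^{d/2+2}\big)\,\big|\,\mathcal F_n\big]\to\e^{-\sigma_d^2s^2/2}\quad\text{in probability}.
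\]
\end{prop}

\noindent{\sc Proof.} Let $B_\rho$ be the ball of radius $\rho\ge1$ about the origin. Let $K_\rho$ be the integral operator on $L^2(\varphi\,\dd x)$ with kernel $h{\bf 1}_{B_\rho\times B_\rho}$. By (\ref{h}), it is unitarily equivalent to the operator on $L^2(\dd x)$ with kernel $2^{-d}q{\bf 1}_{B_\rho\times B_\rho}$. The Schur test gives $\|K_\rho\|_{\rm op}\le c\rho^2$. Substituting $x=\rho u$ and $y=\rho u+v$, we obtain by dominated convergence
\[
\frac{\|K_\rho\|_{\rm HS}^2}{\rho^{d+4}}\to4^{-d}\int_{|u|\le1}\frac{|u|^4}{16}\,\dd u\int_{\RR^d}\e^{-|v|^2/4}\,\dd v=\frac{\sigma_d^2}2\qquad(\rho\to\infty).
\]
Let $P_\rho$ be the orthogonal projection onto the centred functions that vanish outside $B_\rho$. Then $h_\rho$ is the kernel of $P_\rho K_\rho P_\rho$. This operator differs from $K_\rho$ by two operators of rank at most one, each of norm at most $\|K_\rho\|_{\rm op}$. Hence
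\begin{equation}\label{var}
\BE h_\rho(X_1,X_2)^2\sim\sigma_d^2\rho^{d+4}/2.
\end{equation}
The ranges of the $P_\rho$ increase with $\rho$, so $h_{r-1}$ is the orthogonal projection $(P_{r-1}\otimes P_{r-1})h_{r+1}$. Both kernels are degenerate, and (\ref{var}) gives
\[
\BE\big(U_n(r+1)-U_n(r-1)\big)^2\le2\big(\BE h_{r+1}(X_1,X_2)^2-\BE h_{r-1}(X_1,X_2)^2\big)=o(r^{d+4}).
\]

For the second assertion we use Proposition 3.2 of \cite{dJ}, in the following form. Let $H_{jk}$, $1\le j\ne k\le l$, be the values of a symmetric degenerate kernel at pairs from an i.i.d.\ sample of size $l$. The kernel and the law may depend on $l$. Put $v=\BE H_{12}^2$. If
\begin{equation}\label{dj}
l^{-2}\BE H_{12}^4+l^{-1}\BE H_{12}^2H_{13}^2+|\BE H_{12}H_{23}H_{34}H_{41}|=o(v^2),
\end{equation}
then $\sum_{j\ne k}H_{jk}/(l\sqrt{2v})\vertk{\rm N}(0,1)$.

Given $\mathcal F_n$, the observations in $B_{r-1}$ are i.i.d.\ with the law of $X$ conditioned on $B_{r-1}$, and $h_{r-1}$ is degenerate under this law. Their number $l$ satisfies $l/n\to1$ in probability. So it is enough to check (\ref{dj}) for deterministic $l\sim n$. The conditioning multiplies each expectation in (\ref{dj}), as well as $v$, by a factor tending to one, and we may disregard it.

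The last term in (\ref{dj}) is at most $\|K_{r-1}\|_{\rm op}^2\|K_{r-1}\|_{\rm HS}^2=O(r^{d+8})$, whereas $v^2$ has the order $r^{2d+8}$. For the other two terms put $m_k=\BE\|\psi_X^{r-1}\|^k$. By (\ref{h}) and (\ref{r}),
\[
m_2\le cr^{d+2},\qquad m_4\le cr^c\e^{(r-1)^2/2}\le cnr^c\e^{-r}.
\]
By the Cauchy--Schwarz inequality in $\HH$, these terms are at most $m_4^2/l^2$ and $m_4m_2^2/l$, and both tend to zero. In view of (\ref{var}), the assertion follows. \bewend

\begin{prop}\label{gauss}
Let $W$ be a centred Gaussian element of $\HH$ whose covariance operator $\CC$ has infinite rank. Then the distribution function $F$ of $\|W\|^2$ is smooth, and $F'(x)$, $F''(x)$ and $xF'(x)$ are bounded.

Further, let $0<\delta_n\to0$, and let $G_n$ be centred Gaussian with covariance operator $\CC_n=\CC-\delta_n\Delta_n$. Suppose that $(\Delta_n)$ is bounded in trace norm, that $\tr\Delta_n\to\tau$, and that $\tr(K\Delta_n)\to0$ for each compact operator $K$. If $\|v_n\|^2=o(\delta_n)$, then, uniformly in $x$,
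\[
\PP(\|G_n+v_n\|^2\le x)=F(x)+\delta_n\tau F'(x)+o(\delta_n).
\]
\end{prop}

\noindent{\sc Proof.} For a covariance operator $\mathcal A$ with eigenvalues $\alpha_k$, put $\phi_{\mathcal A}(s)=\prod_k(1-2\ii s\alpha_k)^{-1/2}$. The characteristic function $\phi_\CC$ of $\|W\|^2$ decays faster than any power of $|s|$, and $|\phi_\CC'|\le|\phi_\CC|\tr\CC$. This proves the first assertion.

For $0\le u\le1$, let $\CC_{n,u}=\CC-u\delta_n\Delta_n$. These are covariance operators, and they converge to $\CC$ in trace norm, uniformly in $u$. Their six largest eigenvalues give $|\phi_{\CC_{n,u}}(s)|\le c(1+|s|)^{-3}$ for large $n$. Differentiation with respect to $u$ yields
\[
\frac{\phi_{\CC_n}(s)-\phi_\CC(s)}{-\ii s\delta_n}=\int_0^1\phi_{\CC_{n,u}}(s)\,\tr\big((\Id-2\ii s\CC_{n,u})^{-1}\Delta_n\big)\,\dd u.
\]
The resolvents have norm at most one, and $(\Id-2\ii s\CC)^{-1}-\Id$ is compact. Hence the right-hand side converges to $\tau\phi_\CC(s)$ and is bounded by $c(1+|s|)^{-3}$.

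The shift $v_n$ multiplies $\phi_{\CC_n}(s)$ by $\exp(\ii s\langle(\Id-2\ii s\CC_n)^{-1}v_n,v_n\rangle)$. The exponent has non-positive real part, so this factor differs from one by at most $|s|\,\|v_n\|^2$. Fourier inversion for the difference of the two distribution functions, together with dominated convergence, completes the proof. \bewend

\end{document}
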